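\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\L}{\mathrm{L}}
\renewcommand{\H}{\mathrm{H}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
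\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Port-Hamiltonian realizations of lossless transport networks\\ with incommensurate travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We determine which exponentially stable lossless networks of transport equations with arbitrary speeds have the transfer function of a finite port-Hamiltonian transport network. The only obstruction is one element of a finitely generated module over a ring of Laurent polynomials. It vanishes if there is one port or if the travel times have rational rank at most three. An example with two ports and rank four shows that both bounds are sharp. When the obstruction vanishes, there is a conservative realization and there is an exponentially stable passive one. Further examples show that a realization with both properties need not exist, and that exponential stability cannot be weakened to asymptotic stability. For exponentially stable networks we also characterize the complex stability radius by passive realizations.

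\section{Introduction and main results}
The subject of this paper is the network of transport equations
\begin{align}\tag{\text{$\Sigma$}}\label{eq:Sigma}
\begin{split}
\frac{\partial x}{\partial t}(\xi,t)&=-\frac{\partial}{\partial\xi}\left(\Lambda(\xi)x(\xi,t)\right),\quad t\geq0,\ \xi\in[0,1],\\
(\Lambda x)(0,t)&=A(\Lambda x)(1,t)+Bu(t),\quad t\geq 0,\\
y(t)&=C(\Lambda x)(1,t)+Du(t),\quad t\geq0,
\end{split}
\end{align}
with state space $\L^2([0,1];\KK^n)$, input $u(t)\in\KK^m$ and output $y(t)\in\KK^k$, where $\KK\in\{\RR,\CC\}$. The matrices $A,B,C,D$ are constant, and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_j,\lambda_j^{-1}\in\L^\infty([0,1];(0,\infty))$. By a \emph{network} we always mean a system of this form. Its travel times and its transfer function are
\begin{align*}
\tau_j:=\int_0^1\frac{\d\xi}{\lambda_j(\xi)},\qquad G(s):=D+CZ(s)(I-AZ(s))^{-1}B,\qquad Z(s):=\diag(\e^{-\tau_1s},\dots,\e^{-\tau_ns}).
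\end{align*}
The group $\Gamma:=\ZZ\tau_1+\dots+\ZZ\tau_n$ is isomorphic to some $\ZZ^d$, and we call $d$ the \emph{rational rank}. The energy of the network is $E=\int_0^1x^*\Lambda x\,\d\xi$.

\begin{definition}
Let $M:=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$. The network \eqref{eq:Sigma} is \emph{passive} if $\|M\|\leq1$ in the Euclidean operator norm, and \emph{conservative} if $M$ is unitary. The network and its transfer function are \emph{lossless} with $m$ \emph{ports} if $k=m$ and $G(\ii\omega)$ is unitary for almost all $\omega\in\RR$. A \emph{realization} of $G$ is a network with transfer function $G$. Its dimension $n$ and its speeds are not prescribed.
\end{definition}

Passive networks satisfy $\dot E\leq|u|^2-|y|^2$, with equality for conservative ones. They are the port-Hamiltonian members of the class, written in scattering form, see \cite{JZ}. Losslessness, in contrast, is a property of the input-output map alone. We ask whether a stable network which conserves energy at its ports can be replaced by one which respects the energy balance internally.

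For $\Lambda=\lambda_0I$, Hastir, Jacob and Wagener \cite{HJW} reduce \eqref{eq:Sigma} to the finite-dimensional discrete-time system $(A,B,C,D)$. They deduce that asymptotic and exponential stability coincide, and they compute the stability radii. They point out that the class is port-Hamiltonian under an additional assumption, and they propose different speeds, port-Hamiltonian systems and the structure of the transfer functions as directions for further work. In their setting our question has a positive answer by the Kalman--Yakubovich--Popov lemma, and the conservative realization can be taken exponentially stable. For $d\geq2$ this reduction is not available. Conservative realizations on an abstract Hilbert space still exist \cite{Staffans}, but they need not be networks. The relation between passivity and port-Hamiltonian structure for delay differential equations is studied in \cite{AFJS,BHU}.

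In circuit theory our question is the synthesis problem for incommensurate transmission lines. Following Ozaki and Kasami \cite{OK}, it has been studied by regarding $d$ basic exponentials as independent variables in the polydisc and admitting only lines of the corresponding $d$ lengths. In this form it has a positive answer for $d=2$, see \cite{BSV,Koga,Kummert}. For $d\geq3$ the answer is negative, even for one port: realizable functions satisfy von Neumann's inequality \cite{Agler}, which fails in three variables \cite{Varopoulos}, see also \cite{Knese}. The closest positive results known to us are due to Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman. A rational function without poles on the closed polydisc has a finite contractive realization if its Agler norm is less than one \cite{GKVW1}. If it is scalar and inner, it has a finite unitary realization after multiplication by a monomial \cite{GKVW2}, that is, after a delay has been added to the output.

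We keep the transfer function unchanged and admit lines of any length, including differences of the given travel times. It turns out that von Neumann's inequality then plays no role, and that an algebraic obstruction takes its place. To describe it, write $z^\gamma:=\e^{-\gamma s}$ and let $R=R_\Gamma$ be the ring of finite sums $\sum_{\gamma\in\Gamma}c_\gamma z^\gamma$ with $c_\gamma\in\KK$. This is a ring of Laurent polynomials in $d$ variables, and the entries of $G$ lie in its field of fractions $\operatorname{Frac}R$. For a matrix function $f$ we put $f^\dagger(s):=f(-\bar s)^*$, so that $(cz^\gamma)^\dagger=\bar cz^{-\gamma}$.

\begin{definition}\label{def:theta}
For a lossless $G$ consider the $R$-modules
\begin{align*}
\cM:=\{w\in R^m: Gw\in R^m\},\qquad \cF:=\{f\in(\operatorname{Frac}R)^{1\times m}: fw\in R\text{ for all }w\in\cM\}
\end{align*}
and $\cF^\dagger:=\{f^\dagger:f\in\cF\}$. The rows $e_i$ of the identity and the rows $g_i$ of $G$ belong to $\cF$. The \emph{obstruction} of $G$ is
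\begin{align*}
\vartheta(G):=\sum_{i=1}^m\left(e_i^\dagger\otimes e_i-g_i^\dagger\otimes g_i\right)\in\cF^\dagger\otimes_R\cF.
\end{align*}
\end{definition}

The elements of $\cM$ are the finite trains of impulses whose response is again a finite train. The condition $\vartheta(G)=0$ is a membership test for finitely generated modules. It contains no inequality, and it depends on the speeds only through the rational relations between the travel times. Our main result is the following.

\begin{theorem}\label{thm:main}
Let \eqref{eq:Sigma} be exponentially stable and lossless. The following statements are equivalent:
\begin{enumerate}
\item $G$ has a passive realization.
\item $G$ has a conservative realization.
\item $G$ has an exponentially stable passive realization.
\item $\vartheta(G)=0$.
\end{enumerate}
In this case the realizations can be chosen with travel times in $\Gamma$.
\end{theorem}

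The next theorem says exactly for which numbers of ports and which ranks the synthesis is always possible.

\begin{theorem}\label{thm:range}
\begin{enumerate}
\item Every exponentially stable lossless network with $m=1$ or with $d\leq3$ satisfies the statements of Theorem \ref{thm:main}.
\item For every $m\geq2$ there is a real, exponentially stable, lossless network with $m$ ports and $d=4$ whose transfer function has no passive realization, real or complex.
\end{enumerate}
\end{theorem}

Stability enters in two ways which have no counterpart for equal speeds.

\begin{theorem}\label{thm:stab}
\begin{enumerate}
\item There is an exponentially stable lossless network with $m=1$ and $d=3$ such that every conservative realization of its transfer function has an eigenvalue on the imaginary axis.
\item There is an asymptotically stable lossless network with $m=1$, $d=4$ and $|G(s)|\leq1$ for $\Re s\geq0$ whose transfer function has no passive realization.
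\end{enumerate}
\end{theorem}

By the first part, statements 2 and 3 of Theorem \ref{thm:main} cannot be merged. A stable port-Hamiltonian model of a lossless system may need dampers, although no input ever excites them.

An arbitrarily small loss removes the obstruction. We express this through the complex stability radius $r_\CC$, the infimum of $\|\Delta\|$ over all $\Delta\in\CC^{m\times k}$ for which $I-\Delta D$ is singular or the feedback $u=\Delta y$ destroys exponential stability.

\begin{proposition}\label{prop:radius}
Let \eqref{eq:Sigma} be exponentially stable, with arbitrary $m$, $k$ and $d$. If $\|G\|_\infty:=\sup_{\omega\in\RR}\|G(\ii\omega)\|<1$, then $G$ has an exponentially stable passive realization with travel times in $\Gamma$. Consequently,
\begin{align*}
r_\CC=\sup\{r>0: rG\text{ has an exponentially stable passive realization}\}.
\end{align*}
\end{proposition}

By Theorem \ref{thm:range}, this supremum need not be attained.

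\subsection*{Outline of this paper}
Section \ref{sec:delay} contains the delay form of \eqref{eq:Sigma} and some notation. In Section \ref{sec:sos} we turn coercive quadratic forms built from finitely many translations into networks. This combines the Fej\'er averaging used by Dritschel \cite{Dritschel} with the standard isometry argument of realization theory \cite{Agler,Knese}. A related use of sums of squares for hyperbolic polynomials appears in \cite{Kummer}. In Section \ref{sec:lossless} we construct such a form from the Lax--Phillips projection \cite{LP} and prove Theorem \ref{thm:main} and the first part of Theorem \ref{thm:range}. Section \ref{sec:radius} treats the stability radius. The three counterexamples are given in Section \ref{sec:ex}, and open questions in Section \ref{sec:persp}.

\section{Delay formulation and notation}\label{sec:delay}
Put $v(t):=(\Lambda x)(0,t)$. By the method of characteristics, see e.g.~\cite{CFMS}, \eqref{eq:Sigma} is equivalent to
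\begin{align*}
\begin{bmatrix}v(t)\\y(t)\end{bmatrix}=M\begin{bmatrix}(v_j(t-\tau_j))_{j=1}^n\\u(t)\end{bmatrix},\qquad\text{and}\qquad E(t)=\sum_{j=1}^n\int_{t-\tau_j}^t|v_j|^2.
\end{align*}
A zero-order term which couples only components with the same speed can be removed as in \cite[Prop.~2.2]{HJW}, so the systems of \cite{HJW} are included. The generator has compact resolvent, and its eigenvalues are the zeros of $p:=\det(I-AZ)\in R$. It is classical, see \cite[Chap.~3]{BC} and \cite[Chap.~9]{HVL}, that the network is exponentially stable if and only if
\begin{align}\label{eq:stable}
\inf_{\Re s\geq0}|p(s)|>0.
\end{align}
The exponents of $p$ and of $N:=pG\in R^{k\times m}$ are nonnegative, and $p$ has constant term one. Conversely, every such quotient comes from a network.

\begin{lemma}\label{lem:tap}
Let $p\in R$ and $N\in R^{k\times m}$ have nonnegative exponents, not all zero, and let $p$ have constant term one. Then $N/p$ has a realization with travel times in $\Gamma$ and $\det(I-AZ)=p^m$.
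\end{lemma}
\begin{proof}
Let $0=\gamma_0<\dots<\gamma_r$ be the exponents which occur. Connect $r$ lines with $m$ components and travel times $\gamma_\nu-\gamma_{\nu-1}$ in series. Feed the first one with $w(t)=u(t)-\sum_{\nu\geq1}p_{\gamma_\nu}w(t-\gamma_\nu)$ and put $y(t)=\sum_\nu N_{\gamma_\nu}w(t-\gamma_\nu)$.
\end{proof}

A matrix function which is bounded on the imaginary axis is identified with its Fourier multiplier on $\L^2(\RR)$. Thus $(z^\gamma u)(t)=u(t-\gamma)$, and the adjoint of $f$ is $f^\dagger$. We write $P_-$ for the multiplication by $\one_{(-\infty,0)}$ and $P_+:=I-P_-$.

Suppose that \eqref{eq:stable} holds. Then $p^{-1}$ is a bounded causal operator. The series $p^{-1}=\sum_{l\geq0}(1-p)^l$ has finitely many exponents below any given bound, and it represents $p^{-1}$ on functions whose support is bounded below. The same holds for $(p^\dagger)^{-1}$ with time reversed. A \emph{character} is a homomorphism $\chi$ from $\Gamma$ to the unit circle $\TT$. We set $\chi(\sum c_\gamma z^\gamma):=\sum c_\gamma\chi(\gamma)$. By Kronecker's theorem the characters $\gamma\mapsto\e^{-\ii\omega\gamma}$ are dense in the compact group of all characters. Hence \eqref{eq:stable} implies $\chi(p)\neq0$ for every $\chi$.

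\section{From sums of squares to networks}\label{sec:sos}
A \emph{window} is a finite union of bounded intervals with end points in $\Gamma$. Functions on a window are extended by zero. A \emph{step function} is a linear combination of indicator functions of windows. We identify a finite direct sum of spaces $\L^2(J_i)$ over windows with a single space $\L^2(J)$ by translating the $J_i$ to disjoint positions with elements of $\Gamma$.

\begin{definition}
An operator $H:\L^2(J)\to\L^2(J')$ between windows is \emph{elementary} if
\begin{align}\label{eq:elem}
(Hv)(t)=\sum_{\gamma\in\Gamma}h_\gamma(t)v(t+\gamma)
\end{align}
with finitely many nonzero step functions $h_\gamma$, where $h_\gamma(t)=0$ unless $t\in J'$ and $t+\gamma\in J$.
\end{definition}

Sums, products and adjoints of elementary operators are elementary. We call $H$ \emph{coercive} if $H=H^*\geq\epsilon I$ for some $\epsilon>0$.

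\begin{lemma}\label{lem:sos}
Every coercive elementary operator $H$ on $\L^2(J)$ has the form $T^*T$ with an elementary operator $T:\L^2(J)\to\L^2(J')$ for some window $J'$.
\end{lemma}
\begin{proof}
Let $H_0:=H-\epsilon I\geq0$ have the coefficients $h_\gamma$, and let $E_\gamma$ be the corresponding terms of \eqref{eq:elem}. For a finite set $\Omega\subset\Gamma$ consider the matrix $K(t):=(h_{\beta-\alpha}(t+\alpha))_{\alpha,\beta\in\Omega}$, whose entries are step functions. Fix $t\notin\Gamma$, and for $c\in\KK^\Omega$ put $v_c:=\one_J\sum_{\alpha}c_\alpha\one_{(t+\alpha,t+\alpha+\eta)}$. For small $\eta>0$ we have $\langle H_0v_c,v_{c'}\rangle=\eta\langle K(t)c,c'\rangle$. Hence $K(t)$ is Hermitian and positive semidefinite.

Let $V(t):=(v(t+\alpha))_{\alpha\in\Omega}$ and $\delta_\gamma:=1-|\Omega\cap(\Omega-\gamma)|/|\Omega|\geq0$. Counting the pairs with $\beta-\alpha=\gamma$ gives
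\begin{align*}
\langle H_0v,v\rangle=\frac1{|\Omega|}\int_\RR|K(t)^{1/2}V(t)|^2\,\d t+\sum_\gamma\delta_\gamma\Re\langle E_\gamma v,v\rangle.
\end{align*}
Here and below $\gamma$ runs through the finite set on which $h_\gamma\neq0$. Completing the squares, we get
\begin{align*}
\langle Hv,v\rangle=\frac1{|\Omega|}\int_\RR|K^{1/2}V|^2+\sum_\gamma\frac{\delta_\gamma}2\|v+E_\gamma v\|^2+\int_J\Big(\epsilon-\sum_\gamma\frac{\delta_\gamma}2\left(1+|h_\gamma(t-\gamma)|^2\right)\Big)|v(t)|^2\,\d t.
\end{align*}
If $\Omega$ is a large cube in $\Gamma\cong\ZZ^d$, the numbers $\delta_\gamma$ are small and the last weight is positive. Then each term is the squared norm of an elementary operator applied to $v$.
\end{proof}

For the rest of this section, $p\in R$ satisfies \eqref{eq:stable} and $G\in p^{-1}R^{k\times m}$ has the rows $g_i$.

\begin{definition}
A \emph{line} is a pair $(f,\tau)$ with $f\in p^{-1}R^{1\times m}$ and $0<\tau\in\Gamma$. The \emph{state map} of a finite family of lines $(f_j,\tau_j)$ is
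\begin{align*}
S:\L^2(\RR;\KK^m)\to\bigoplus_j\L^2(-\tau_j,0),\qquad Su:=\left((f_ju)|_{(-\tau_j,0)}\right)_j.
\end{align*}
The family is \emph{rigid} if, for every character $\chi$, every $\KK$-linear map $\varphi:p^{-1}R^{1\times m}\to\CC$ with
\begin{align}\label{eq:rigid}
\varphi(e_i)=0,\qquad\varphi(g_i)=0,\qquad\varphi(z^{\tau_j}f_j)=\chi(\tau_j)\varphi(f_j)\qquad\text{for all }i,j
\end{align}
vanishes on all $f_j$.
\end{definition}

\begin{proposition}\label{prop:real}
Let $S$ be the state map of a rigid family, and suppose that $P_--G^\dagger P_-G=S^*HS$ with a coercive elementary operator $H$. Then $G$ has an exponentially stable passive realization. If $k=m$, it also has a conservative realization. The travel times of both lie in $\Gamma$.
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to $H=I$.} By Lemma \ref{lem:sos}, $H=\epsilon I+T^*T$ with $\epsilon>0$ and $T$ elementary. Divide the target window of $T$ into intervals on which the coefficients of $T$ are constant and on which each translate in \eqref{eq:elem} stays within one summand $\L^2(-\tau_j,0)$. On such an interval, of length $\tau$, the function $TSu$ is a translate of $(fu)|_{(-\tau,0)}$, where $f$ is a linear combination of rows $z^hf_j$ with $h\in\Gamma\cap[0,\tau_j)$. This gives finitely many new lines $(f,\tau)$.

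Cutting a line $(f_j,\tau_j)$ into $(f_j,h)$ and $(z^hf_j,\tau_j-h)$ changes neither $\|Su\|$ nor rigidity. Cut the old lines at all positive numbers $h$ which occur above, multiply their rows by $\sqrt\epsilon$, and add the new lines. The rows of the new lines are linear combinations of the rows of the cut lines, so the resulting family is rigid. We denote it again by $(f_j,\tau_j)$. Its state map satisfies $P_--G^\dagger P_-G=S^*S$.

\emph{Step 2: the boundary matrix.} Applying this identity to the translates of $u$ gives
\begin{align*}
\int_{-\infty}^t\left(|u|^2-|Gu|^2\right)=\sum_j\int_{t-\tau_j}^t|f_ju|^2,\qquad t\in\RR.
\end{align*}
Let $F$ have the rows $f_j$ and let $Z:=\diag(z^{\tau_j})$. For $u\in\H^1(\RR;\KK^m)$, differentiation at $t=0$ shows that
\begin{align*}
\begin{bmatrix}(ZFu)(0)\\u(0)\end{bmatrix}\mapsto\begin{bmatrix}(Fu)(0)\\(Gu)(0)\end{bmatrix}
\end{align*}
is a well-defined linear isometry on the subspace $\mathcal D$ formed by the vectors on the left. Every linear extension $M=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ satisfies $F=AZF+B$ and $G=CZF+D$, and therefore defines a realization of $G$. If $k=m$, there is a unitary extension.

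\emph{Step 3: stability.} Now extend by zero on $\mathcal D^\perp$, which gives a passive realization. Let $\chi$ be a character, $Z_\chi:=\diag(\chi(\tau_j))$, and let $AZ_\chi v=v$ for a complex vector $v$. Then $M$ maps $(Z_\chi v,0)$ to $(v,CZ_\chi v)$. Since $M$ is a partial isometry, $CZ_\chi v=0$ and $(Z_\chi v,0)$ lies in the complex span of $\mathcal D$. Thus there is $u\in\H^1(\RR;\CC^m)$ with
\begin{align*}
(ZFu)(0)=Z_\chi v,\qquad u(0)=0,\qquad(Fu)(0)=v,\qquad(Gu)(0)=0.
\end{align*}
The map $\varphi(f):=(fu)(0)$ satisfies \eqref{eq:rigid}, and rigidity gives $v=0$. By compactness of the group of characters, $|\det(I-AZ(s))|$ is bounded below on the imaginary axis. By uniform continuity this extends to a strip $0\leq\Re s\leq\eta$. For $\Re s\geq\eta$ we have $\|AZ(s)\|\leq\e^{-\eta\min_j\tau_j}<1$. Hence the realization is exponentially stable.
\end{proof}

\section{Realization of lossless networks}\label{sec:lossless}
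We begin with the necessary conditions. Definition \ref{def:theta} makes sense for every finitely generated subgroup of $\RR$ which contains the travel times.

\begin{lemma}\label{lem:base}
Whether $\vartheta(G)=0$ does not change if $\Gamma$ is replaced by a finitely generated group $\Gamma'$ with $\Gamma\subset\Gamma'\subset\RR$.
\end{lemma}
\begin{proof}
The ring $R':=R_{\Gamma'}$ is a free $R$-module, with a basis indexed by $\Gamma'/\Gamma$. The module $\cM$ is the kernel of $N:R^m\to(R/pR)^m$, and $\cF\cong\operatorname{Hom}_R(\cM,R)$ because $pR^m\subset\cM$. As $R$ is Noetherian, both constructions commute with flat base change. So the obstruction over $R'$ is $1\otimes\vartheta(G)\in R'\otimes_R(\cF^\dagger\otimes_R\cF)$, which vanishes if and only if $\vartheta(G)$ does.
\end{proof}

The next lemma needs no stability assumption. Its last statement is an analogue of the sum of squares condition for Wronskians in \cite{KPV}.

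\begin{lemma}\label{lem:nec}
Let \eqref{eq:Sigma} be passive and lossless, and let $\Gamma$ be any finitely generated group containing its travel times. Then the rows $f_j$ of $F:=(I-AZ)^{-1}B$ belong to $\cF$, and $\vartheta(G)=0$. If the columns of a matrix $U$ belong to $\cM$ and $Y:=GU$, then
\begin{align}\label{eq:wronski}
U^\dagger U'-Y^\dagger Y'=\sum_{j=1}^n\tau_j(f_jU)^\dagger(f_jU),
\end{align}
where the prime denotes $\d/\d s$.
\end{lemma}
\begin{proof}
Let $w\in\cM$. After multiplication by a monomial, the exponents of $w$ and $Gw$ lie in some interval $[0,t_0]$. For $\phi\in\L^2(0,1)$ apply the input $w\phi$ to the network at rest. The output is $(Gw)\phi$. Both signals are supported in $[0,t_0+1]$, and they have the same norm by Plancherel's theorem. Passivity gives $E(t_0+1)=0$. Hence $v=(Fw)\phi$ vanishes after $t_0+1$, where $Fw$ stands for the series $\sum_l(AZ)^lBw$. The exponents of this series are locally finite. Taking $\phi$ with small support, we see that none exceeds $t_0+1$. Thus $Fw\in R^n$, that is, $f_j\in\cF$.

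Put $V:=\left[\begin{smallmatrix}ZF\\I\end{smallmatrix}\right]$ and $W:=\left[\begin{smallmatrix}F\\G\end{smallmatrix}\right]=MV$. Almost everywhere on the imaginary axis we have $V^*V=W^*W$. Since $\|M\|\leq1$, this implies $M^*W=V$ there, and hence identically. For the rows of these matrices we obtain
\begin{align*}
\sum_iW_i^\dagger\otimes W_i=\sum_{i,l}M_{il}W_i^\dagger\otimes V_l=\sum_lV_l^\dagger\otimes V_l.
\end{align*}
Over $R$ we have $(z^{\tau_j}f_j)^\dagger\otimes z^{\tau_j}f_j=f_j^\dagger\otimes f_j$, so $\vartheta(G)=0$. In the same way $W^\dagger(s_0)W(s)=V^\dagger(s_0)V(s)$, that is,
\begin{align*}
I-G^\dagger(s_0)G(s)=\sum_j\left(1-\e^{-\tau_j(s-s_0)}\right)f_j^\dagger(s_0)f_j(s).
\end{align*}
Multiply by $U^\dagger(s_0)$ and $U(s)$ and differentiate with respect to $s$ at $s=s_0$ to get \eqref{eq:wronski}.
\end{proof}

The converse is the main step.

\begin{proposition}\label{prop:suff}
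Let \eqref{eq:Sigma} be exponentially stable and lossless with $\vartheta(G)=0$. Then $G$ satisfies the assumptions of Proposition \ref{prop:real}.
\end{proposition}
\begin{proof}
The operator $G$ is unitary and causal. Hence $P_+$ and $G^\dagger P_-G$ are mutually orthogonal projections, and
\begin{align}\label{eq:Pi}
\Pi:=P_--G^\dagger P_-G=I-P_+-G^\dagger P_-G
\end{align}
is the orthogonal projection onto $\{u:P_+u=0,\ P_-Gu=0\}$. The columns of $pI$ and of $N^\dagger=p^\dagger G^\dagger$ belong to $\cM$. Therefore
\begin{align}\label{eq:poly}
pf\in R^{1\times m}\quad\text{and}\quad p^\dagger fG^\dagger\in R^{1\times m}\qquad\text{for all }f\in\cF.
\end{align}

\emph{Step 1: an indefinite representation.} The kernel of the canonical map $\cF^\dagger\otimes_\KK\cF\to\cF^\dagger\otimes_R\cF$ consists of the finite sums of elements
\begin{align*}
\tilde f^\dagger\otimes f-(z^\tau\tilde f)^\dagger\otimes z^\tau f,\qquad f,\tilde f\in\cF,\quad0<\tau\in\Gamma.
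\end{align*}
By assumption it contains $\sum_i(e_i^\dagger\otimes e_i-g_i^\dagger\otimes g_i)$. We apply the $\KK$-linear map $\tilde f^\dagger\otimes f\mapsto\tilde f^\dagger P_-f$ and use $P_--z^{-\tau}P_-z^\tau=\one_{(-\tau,0)}$. This yields a finite sum
\begin{align}\label{eq:indef}
\Pi=\sum_l\tilde f_l^\dagger\,\one_{(-\sigma_l,0)}\,f_l,\qquad f_l,\tilde f_l\in\cF,\quad0<\sigma_l\in\Gamma.
\end{align}
Let $F$ be the matrix whose rows are all $e_i$, $g_i$, $f_l$ and $\tilde f_l$. Choose $L\in\Gamma$ so large that all $\sigma_l$ and all exponents of $p$, $pF$ and $p^\dagger FG^\dagger$ lie in $(-L,L)$, and put
\begin{align*}
Su:=(F\Pi u)|_{(-L,L)}.
\end{align*}
Multiplying \eqref{eq:indef} by $\Pi$ on both sides and taking the self-adjoint part, we get $\Pi=S^*H_0S$ with a self-adjoint elementary operator $H_0$.

\emph{Step 2: $S$ is the state map of a rigid family.} By \eqref{eq:poly}, every $f\in\cF$ has expansions
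\begin{align*}
f=\sum_\gamma a_\gamma z^\gamma,\qquad fG^\dagger=\sum_\gamma b_\gamma z^\gamma,
\end{align*}
obtained from the series for $p^{-1}$ and $(p^\dagger)^{-1}$. The first has finitely many exponents below any bound, and the second has finitely many above any bound. Thus
\begin{align*}
\kappa(f):=f-\sum_{\gamma<0}a_\gamma z^\gamma-\sum_{\gamma\geq0}b_\gamma z^\gamma G
\end{align*}
defines a $\KK$-linear map $\kappa:\cF\to\cF$. By \eqref{eq:Pi}, for almost all $t$,
\begin{align}\label{eq:fPi}
(f\Pi u)(-t)=(fu)(-t)-\sum_{\gamma+t<0}a_\gamma u(-t-\gamma)-\sum_{\gamma+t>0}b_\gamma(Gu)(-t-\gamma).
\end{align}
Choose nodes $-L=t_0<\dots<t_r=L$ in $\Gamma$ which include $0$, the exponents of $p$ and $pF$, and all $t\in[-L,L]$ such that $a_{-t}\neq0$ or $b_{-t}\neq0$ for some row $f$ of $F$. For such a row, \eqref{eq:fPi} and the definition of $\kappa$ give
\begin{align}
(f\Pi u)(-t_\nu-h)&=\left(\kappa(z^{t_\nu}f)u\right)(-h),\qquad0<h<t_{\nu+1}-t_\nu,\label{eq:piece}\\
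z^{t_{\nu+1}-t_\nu}\kappa(z^{t_\nu}f)&=\kappa(z^{t_{\nu+1}}f)-a_{-t_{\nu+1}}+b_{-t_{\nu+1}}G.\label{eq:jump}
\end{align}
By \eqref{eq:piece}, $S$ is the state map of the lines $(\kappa(z^{t_\nu}f),t_{\nu+1}-t_\nu)$, where $0\leq\nu<r$ and $f$ runs through the rows of $F$.

Let $\varphi$ satisfy \eqref{eq:rigid} for this family and put $\psi:=\varphi\circ\kappa$. By \eqref{eq:jump}, $\psi(z^{t_\nu}f)=\chi(t_\nu)\psi(f)$ for all nodes and all rows of $F$. Since $\kappa(e_i)=e_i-e_iD^*G$, we have $\psi(e_i)=0$. For a row $f$ of $F$ write $pf=\sum_iq_ie_i$ with $q_i\in R$. The exponents of $p$ and of the $q_i$ are nodes, so
\begin{align*}
\chi(p)\psi(f)=\psi(pf)=\sum_i\chi(q_i)\psi(e_i)=0.
\end{align*}
As $\chi(p)\neq0$, all $\psi(z^{t_\nu}f)$ vanish. Hence the family is rigid.

\emph{Step 3: the range of $S$ is cut out by an elementary operator.} We construct an elementary operator $Q$ with $QS=0$ such that every $v$ in the target space of $S$ has a decomposition
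\begin{align}\label{eq:dist}
v=v_0+v_1,\qquad v_0\in\ran S,\qquad\|v_1\|\leq c\|Qv\|.
\end{align}
Here $c$ denotes constants which do not depend on $v$. We use the following observation. If $w\in\L^2_{\mathrm{loc}}(\RR)$ and $pw=0$ on $(L',\infty)$ with $L'\geq L$, then $pP_+w$ is supported in $[0,L']$. Applying $p^{-1}$ gives
\begin{align}\label{eq:tail}
\|P_+w\|\leq c\|w\|_{\L^2(0,L')}.
\end{align}
In the same way, $p^\dagger w=0$ on $(-\infty,-L')$ implies $\|P_-w\|\leq c\|w\|_{\L^2(-L',0)}$.

Extend $v$ from $(-L,L)$ to a function $w$ on $\RR$ by the recursions $pw=0$ on $(L,\infty)$ and $p^\dagger w=0$ on $(-\infty,-L)$. Then $w\in\L^2$. The recursions reach $(-3L,3L)$ in finitely many steps, so $v\mapsto w|_{(-3L,3L)}$ is elementary. Let $w^u$ and $w^y$ be the components of $w$ which belong to the rows $e_i$ and $g_i$ of $F$, and define the elementary operator
\begin{align*}
Qv:=\left(w^u|_{(0,L)},\ w^y|_{(-L,0)},\ \rho|_{(-2L,2L)}\right),\qquad\rho:=pw-(pF)w^u.
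\end{align*}

Let $v=Su$ with $u=\Pi u$. Then $(pF)u$ vanishes on $(L,\infty)$, and $p^\dagger Fu=(p^\dagger FG^\dagger)Gu$ vanishes on $(-\infty,-L)$. Hence $w=Fu$, $w^u=u$, $w^y=Gu$ and $Qv=0$. This shows $QS=0$.

For arbitrary $v$ we have $p\rho=0$ on $(2L,\infty)$ and $p^\dagger\rho=0$ on $(-\infty,-2L)$. So \eqref{eq:tail} and its counterpart give
\begin{align*}
\|P_+w^u\|+\|P_-w^y\|+\|\rho\|\leq c\|Qv\|.
\end{align*}
It follows that $\|w-Fw^u\|=\|p^{-1}\rho\|\leq c\|Qv\|$, and in particular $\|w^y-Gw^u\|\leq c\|Qv\|$. By \eqref{eq:Pi},
\begin{align*}
\|w^u-\Pi w^u\|\leq\|P_+w^u\|+\|P_-Gw^u\|\leq c\|Qv\|.
\end{align*}
Therefore \eqref{eq:dist} holds with $v_0:=Sw^u$.

\emph{Step 4: a coercive representation.} We argue as in Finsler's lemma. Since $S=S\Pi$ is bounded, there is $c_0>0$ with $\langle H_0v_0,v_0\rangle=\|\Pi u\|^2\geq c_0\|v_0\|^2$ for all $v_0=Su$. For the decomposition \eqref{eq:dist} this gives
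\begin{align*}
\langle H_0v,v\rangle\geq\frac{c_0}2\|v_0\|^2-c\|v_1\|^2.
\end{align*}
Hence $H:=H_0+\beta Q^*Q$ is coercive for large $\beta$. It is elementary, and $S^*HS=\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statements 2 and 3 each imply statement 1. If statement 1 holds, we apply Lemma \ref{lem:nec} to the passive realization and to the group generated by the travel times of both networks. Lemma \ref{lem:base} then gives statement 4. Finally, statement 4 implies statements 2 and 3, with travel times in $\Gamma$, by Propositions \ref{prop:suff} and \ref{prop:real}.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm:range}]
After tensoring with $\operatorname{Frac}R$, the module $\cF^\dagger\otimes_R\cF$ becomes the space of $m\times m$ matrices, and $\vartheta(G)$ becomes $I-G^\dagger G=0$. So $\vartheta(G)$ is a torsion element, and it suffices to show that $\cF^\dagger\otimes_R\cF$ is torsion-free. The ring $R$ is a regular factorial domain of dimension $d$.

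If $m=1$, write $G=q_1/q_0$ with coprime $q_0,q_1\in R$. Then $\cM=q_0R$, so $\cF=q_0^{-1}R$ and $\cF^\dagger$ are free.

Let $d\leq3$. We use the Auslander--Buchsbaum formula and the depth lemma, see \cite[Secs.~1.2--1.4]{BH}. The module $\cF$ is a dual module, and so is $\cF^\dagger$, because $\dagger$ is a ring automorphism of $R$. Localize at a nonzero prime ideal $\mathfrak p$. Both modules then have depth at least $\min\{2,\operatorname{ht}\mathfrak p\}$. If $\operatorname{ht}\mathfrak p\leq2$, they are free, and so is their tensor product. If $\operatorname{ht}\mathfrak p=3$, there is a free resolution $0\to R_{\mathfrak p}^a\to R_{\mathfrak p}^b\to\cF_{\mathfrak p}\to0$. The sequence
\begin{align*}
0\to(\cF^\dagger)_{\mathfrak p}^a\to(\cF^\dagger)_{\mathfrak p}^b\to(\cF^\dagger\otimes_R\cF)_{\mathfrak p}\to0
\end{align*}
is exact, since its first map is injective over $\operatorname{Frac}R$ and $\cF^\dagger$ is torsion-free. The first two modules have depth at least two, so the third has depth at least one. Thus no nonzero prime is associated with $\cF^\dagger\otimes_R\cF$, and this module is torsion-free.
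\end{proof}

\begin{remark}
The obstruction also vanishes, for all $m$ and $d$, if $G=YU^{-1}$ with $U,Y\in R^{m\times m}$ such that the maximal minors of $\left[\begin{smallmatrix}U\\Y\end{smallmatrix}\right]$ have no common factor. Indeed, for $w\in\cM$ Cramer's rule shows that each minor multiplies $U^{-1}w$ into $R^m$. Hence $\cM=UR^m$, and $\cF$ is free.
\end{remark}

\section{Strict passivity and the complex stability radius}\label{sec:radius}
We use Dritschel's theorem \cite{Dritschel}: a matrix Laurent polynomial which is positive definite on $\TT^d$ has the form $W^\dagger W$ with a rectangular matrix polynomial $W$. For real coefficients, $W$ can be chosen real by stacking the real and imaginary parts of its coefficients.

\begin{proof}[Proof of Proposition \ref{prop:radius}]
Let $\|G\|_\infty<1$. By Kronecker's theorem, $p^\dagger pI-N^\dagger N$ is positive definite at every character. Hence
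\begin{align*}
p^\dagger pI=N^\dagger N+W^\dagger W+\epsilon^2I
\end{align*}
with $\epsilon>0$ and a matrix $W$ over $R$. We may assume that the exponents of $p$, $N$ and $W$ lie in $[0,L]$, where $0<L\in\Gamma$. Put
\begin{align*}
N_0:=\begin{bmatrix}N\\W\\\epsilon I\end{bmatrix},\qquad\hat G:=\frac1p\begin{bmatrix}N\\W\\\epsilon z^LI\end{bmatrix},\qquad H_0:=p^\dagger P_-p-N_0^\dagger P_-N_0.
\end{align*}
Since $N_0/p$ is a causal isometry, $H_0\geq0$. The operator $H_0$ annihilates the functions supported in $(0,\infty)$ by causality, and those supported in $(-\infty,-L)$ because $p^\dagger pI=N_0^\dagger N_0$. So it is an elementary operator on $\L^2((-L,0);\KK^m)$. With $Su:=(p^{-1}u)|_{(-L,0)}$ we obtain
\begin{align*}
P_--\hat G^\dagger P_-\hat G=S^*(H_0+\epsilon^2I)S.
\end{align*}
Let $0=t_0<\dots<t_r=L$ consist of $L$ and the exponents of $p$. Then $S$ is the state map of the lines $(z^{t_\nu}e_i/p,t_{\nu+1}-t_\nu)$. This family is rigid, because \eqref{eq:rigid} gives $\varphi(z^{t_\nu}e_i/p)=\chi(t_\nu)\varphi(e_i/p)$ and hence $\chi(p)\varphi(e_i/p)=\varphi(e_i)=0$. By Proposition \ref{prop:real}, $\hat G$ has an exponentially stable passive realization. Deleting the additional outputs gives one of $G$.

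The transfer function of a passive network has norm at most one. So the supremum in the proposition equals $\|G\|_\infty^{-1}$. For completeness we recall the standard argument that this number is $r_\CC$. The closed-loop matrix $A_\Delta=A+B(I-\Delta D)^{-1}\Delta C$ satisfies
\begin{align*}
\det(I-\Delta D)\det(I-A_\Delta Z)=p\det(I-\Delta G).
\end{align*}
If $\|\Delta\|\|G\|_\infty<1$, the maximum principle shows that $I-\Delta D$ is invertible and that \eqref{eq:stable} holds for the closed loop. If $G\neq0$, choose a limit $G_0$ of values $G(\ii\omega_l)$ with $\|G_0\|=\|G\|_\infty$, and a matrix $\Delta$ of rank one and norm $\|G_0\|^{-1}$ with $\det(I-\Delta G_0)=0$. Then $I-\Delta D$ is singular or \eqref{eq:stable} fails for the closed loop.
\end{proof}

\section{Examples}\label{sec:ex}
The three examples have real coefficients, and we exclude realizations over $\CC$. We fix rationally independent numbers $\omega_1,\omega_2,\omega_3>0$ and write $z_j:=z^{\omega_j}$. In the last two examples $\omega_4>0$ is a further rationally independent number and $\zeta:=z^{\omega_4}$.

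A realization may use travel times which are unrelated to the $\omega_j$. We handle them as follows. Let $\Gamma'$ be a finitely generated group containing $\omega_1,\dots,\omega_d$. Choose a $\QQ$-linear map $\ell:\QQ\Gamma'\to\QQ^d$ which sends $\omega_j$ to the $j$-th unit vector. Then
\begin{align}\label{eq:lift}
z^\gamma\mapsto\e^{-\ell(\gamma)\cdot\sigma},\qquad\sigma\in\CC^d,
\end{align}
is a ring homomorphism from $R_{\Gamma'}$ to the entire functions on $\CC^d$. For $\sigma\in\ii\RR^d$ it turns $\dagger$ into complex conjugation.

\subsection{A one-port network with unavoidable undamped modes}
\begin{proof}[Proof of the first part of Theorem \ref{thm:stab}]
Let
\begin{align*}
p:=1-\tfrac14(z_1+z_2+z_3),\qquad N:=z_1z_2z_3\,p^\dagger,\qquad G:=N/p.
\end{align*}
By Lemma \ref{lem:tap}, $G$ is the transfer function of an exponentially stable lossless network with $d=3$. Suppose that $G$ has a conservative realization $(A,B,C,D,Z)$ without imaginary eigenvalues. Put
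\begin{align*}
p_1:=\det(I-AZ),\qquad K:=\begin{bmatrix}I-AZ&B\\-CZ&D\end{bmatrix},\qquad\text{so that}\qquad\det K=Gp_1,\qquad M^*K=\begin{bmatrix}A^*-Z&0\\B^*&1\end{bmatrix}.
\end{align*}
The zeros of $p_1$ lie in the open left half-plane. By the last identity, the zeros of $\det K$ are their reflections in the imaginary axis. The same is true for $p$ and $N$. From $p\det K=Np_1$ we see that $p_1$ and $p$ have the same zeros with the same multiplicities. Both are of exponential type and tend to one as $s\to+\infty$. Hadamard's theorem gives $p_1=p$, and thus $\det K=N$.

We apply \eqref{eq:lift} with $\sigma\in\RR^3$. Then $Z(\sigma)$ is real and $Z(-\sigma)=Z(\sigma)^{-1}$. Both $p$ and $N$ vanish on
\begin{align*}
\mathcal C:=\Big\{\sigma\in\RR^3:\sum_j\e^{-\sigma_j}=\sum_j\e^{\sigma_j}=4\Big\}=-\mathcal C.
\end{align*}
In the coordinates $a_j=\sinh\sigma_j$, this set is given by $\sum_ja_j=0$ and $\sum_j(1+a_j^2)^{1/2}=4$. It is the boundary of a convex body in a plane, and hence nonempty and connected. On $\mathcal C$ the gradients of $p$ and $N$ are nonzero multiples of $(\e^{-\sigma_j})_j$ and $(\e^{\sigma_j})_j$. They are linearly independent, because the $\sigma_j$ are not all equal.

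By Jacobi's formula, $I-AZ$ and $K$ therefore have corank one on $\mathcal C$. Let $r,l\neq0$ satisfy $(I-AZ)r=0$ and $l^*(I-AZ)=0$. Since $\adj(I-AZ)$ is a nonzero multiple of $rl^*$ and $N=Dp+CZ\adj(I-AZ)B$, we get $(CZr)(l^*B)=0$. Thus $\mathcal C$ is the union of the closed sets
\begin{align*}
\mathcal C_1:=\{\sigma\in\mathcal C:CZr=0\},\qquad\mathcal C_2:=\{\sigma\in\mathcal C:l^*B=0\}.
\end{align*}
These sets are disjoint. At a common point, $(r,0)$ and $(l,0)$ would be the null vectors of $K$, and both gradients would be multiples of $(l^*A(\partial_{\sigma_j}Z)r)_j$.

If $\sigma\in\mathcal C_1$, then $M(Zr,0)=(r,0)$. As $M$ is unitary, $A^*r=Zr$ and $B^*r=0$, which means $-\sigma\in\mathcal C_2$. If $\sigma\in\mathcal C_2$, then $M^*(l,0)=(Z^{-1}l,0)$, and so $-\sigma\in\mathcal C_1$. Hence both sets are nonempty, which contradicts the connectedness of $\mathcal C$.
\end{proof}

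For the coefficient $\frac13$ in place of $\frac14$, and with the three travel times prescribed, the need for additional states was observed in \cite{Knese}.

\subsection{An asymptotically stable one-port network}
\begin{proof}[Proof of the second part of Theorem \ref{thm:stab}]
The Motzkin form $q(X)=X_1^4X_2^2+X_1^2X_2^4+X_3^6-3X_1^2X_2^2X_3^2$ is nonnegative and is not a sum of squares of real polynomials, see \cite{Reznick}. The even trigonometric polynomial
\begin{align*}
\phi(\theta):=q(\sin\theta_1,\sin\theta_2,\sin\theta_3)+(3+\cos\theta_1+\cos\theta_2+\cos\theta_3)^4
\end{align*}
vanishes modulo $2\pi$ only at $(\pi,\pi,\pi)$, where its Taylor series starts with $q$. Choose $\epsilon>0$ with $\epsilon\phi\leq1$, and let $a=a^\dagger$ be the Laurent polynomial in $z_j=\e^{-\ii\theta_j}$ which represents $1-\epsilon\phi$. By rational independence, $0\leq a<1$ on the imaginary axis. Let the exponents of $a$ lie in $[-c,c]$, let $\omega_4=c+h$ with $h>0$, and put
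\begin{align*}
U:=1-\zeta a,\qquad Y:=\zeta(\zeta-a),\qquad G:=Y/U.
\end{align*}
The function $z^ca$ is bounded by one for $\Re s\geq0$. Hence $U$ has no zeros there. The function $G$ is lossless. It is the limit for $\varrho\uparrow1$ of $\zeta(\zeta-\varrho a)/(1-\varrho\zeta a)$, which is bounded on the half-plane and unimodular on its boundary. So $|G(s)|\leq1$ for $\Re s\geq0$.

Consider the realization of Lemma \ref{lem:tap}. Its state is the restriction of $w$ to $(t-2\omega_4,t)$. For $u=0$ we have $w=z^h(z^ca)w$ on $(0,\infty)$, and $z^ca$ is a causal contraction. For $t\geq h$ this gives
\begin{align*}
\int_0^t|w|^2\leq\int_{-2\omega_4}^{t-h}|w|^2,\qquad\text{that is,}\qquad\int_{t-h}^t|w|^2\leq\int_{-2\omega_4}^0|w|^2.
\end{align*}
Thus the semigroup is bounded. Its generator has no spectrum on the imaginary axis, so it is asymptotically stable by \cite{AB}.

Suppose that $G$ has a passive realization. We apply \eqref{eq:lift} with $\sigma=(\ii\theta,0)$, $\theta\in\RR^3$, to \eqref{eq:wronski}. Then $\zeta$ becomes one, and both $U^\dagger$ and $Y^\dagger$ become $\epsilon\phi(\theta)$. Since $U'-Y'=2\omega_4\zeta^2$, we obtain
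\begin{align*}
2\omega_4\epsilon\phi(\theta)=\sum_j\tau_j|k_j(\theta)|^2
\end{align*}
with entire functions $k_j$. Comparing the terms of lowest order at $(\pi,\pi,\pi)$ shows that $q$ is a sum of squares, a contradiction.
\end{proof}

\subsection{An exponentially stable two-port network without passive realization}
In this example the obstruction lies at a complex point away from the torus.

\begin{proof}[Proof of the second part of Theorem \ref{thm:range}]
It suffices to treat $m=2$. For larger $m$ we take $\diag(G,I)$, since deleting ports preserves passivity. At first we regard $z_1,z_2,z_3,\zeta$ as independent variables. Put
\begin{gather*}
\mu:=4(\zeta^{-1}+\zeta),\qquad\eta:=4(\zeta^{-1}-\zeta),\qquad b:=\tfrac12(z_3+z_3^{-1}),\qquad h:=(\mu+6)(\mu+7),\\
(\alpha_{ij}):=\begin{bmatrix}\mu+b&z_1+z_2-3\\z_1^{-1}+z_2^{-1}-3&\mu-b\end{bmatrix},\qquad\delta:=\det(\alpha_{ij}),\qquad X:=\begin{bmatrix}\alpha_{11}^2&\alpha_{12}^2\\\alpha_{21}^2&\alpha_{22}^2\end{bmatrix}.
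\end{gather*}
Note that $\delta$ divides $\det X$. With a constant $c>0$ define
\begin{align*}
\Psi:=\frac{\mu+\frac12}{\delta h}X+c\,\frac{2\mu+13}{h}I,\qquad\Phi:=\eta\Psi,\qquad G:=(I-\Phi)(I+\Phi)^{-1}.
\end{align*}

\emph{Step 1: losslessness.} Fix $(z_1,z_2,z_3)\in\TT^3$. Then $\delta=\mu^2-\varrho^2$ with $\varrho^2=b^2+|\alpha_{12}|^2\in[1,26]$. As a function of $\mu$, the matrix $\Psi$ vanishes at infinity and has simple poles at the four points $\pm\varrho,-6,-7$ of $(-8,8)$. At $\mu=\pm\varrho$ the matrix $X$ is Hermitian, singular and nonzero, with nonnegative diagonal, and $(\mu+\frac12)/(2\mu h)>0$. So these two residues are positive semidefinite of rank one. We fix $c$ so large that the other two residues are positive definite for all $(z_1,z_2,z_3)\in\TT^3$. For real $\beta$,
\begin{align*}
\frac{\eta}{\mu-8\cos\beta}=\frac12\left(\frac{1+\zeta\e^{\ii\beta}}{1-\zeta\e^{\ii\beta}}+\frac{1+\zeta\e^{-\ii\beta}}{1-\zeta\e^{-\ii\beta}}\right).
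\end{align*}
By the partial fraction expansion of $\Psi$, we get $\Phi+\Phi^*\geq0$ for $|\zeta|<1$, and $\Phi+\Phi^*=0$ for $|\zeta|=1$ away from the poles. Thus $G$ is unitary there.

\emph{Step 2: stability.} Let $p:=\zeta^6\delta h^2\det(I+\Phi)$ and $N:=pG=2\zeta^6\delta h^2\adj(I+\Phi)-pI$. Since $\delta$ divides $\det X$, these are Laurent polynomials. As $\zeta\to0$ we have $\zeta^6\delta h^2\to4^6$ and $\Phi\to(1+2c)I$. Hence $p$ and $N$ are polynomials in $\zeta$ whose values at $\zeta=0$ are constant, and $p\neq0$ at $\zeta=0$.

We claim that $p\neq0$ for $0<|\zeta|\leq1$ and $(z_1,z_2,z_3)\in\TT^3$. If $\delta h\neq0$, this follows from $\Phi+\Phi^*\geq0$. Otherwise $|\zeta|=1$, $\eta\neq0$, and $\mu$ equals a pole $\mu_0$ of $\Psi$, with residue $\Psi_0$. If $h=0$, then $(\mu-\mu_0)^2\det(I+\Phi)$ tends to $\eta^2\det\Psi_0\neq0$. If $\delta=0$, choose an orthonormal basis in which $\Psi_0=\diag(r,0)$ with $r>0$. Then $(\mu-\mu_0)\det(I+\Phi)$ tends to $\eta r(1+\Phi_{22})$, which is nonzero because $\Phi_{22}$ is imaginary. This proves the claim.

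Divide $p$ and $N$ by the constant term of $p$, and substitute $z_j=z^{\omega_j}$ and $\zeta=z^{\omega_4}$. By compactness there is $\epsilon>0$, independent of $\omega_4$, such that $|p|$ is bounded below for $0\leq\Re s\leq\epsilon$. If $\omega_4$ is large, all exponents of $p$ and $N$ are nonnegative, and $|p-1|\leq\frac12$ for $\Re s\geq\epsilon$. By Lemma \ref{lem:tap}, $G$ is then the transfer function of an exponentially stable lossless network with $d\leq4$.

\emph{Step 3: consequences of a passive realization.} Suppose that $G$ has a passive realization. We work in $R_{\Gamma'}$, where $\Gamma'$ is generated by its travel times $\tau_j$ and by $\omega_1,\dots,\omega_4$. Put
\begin{align*}
q:=\delta h,\qquad\Theta:=q\Phi=\eta\left((\mu+\tfrac12)X+c(2\mu+13)\delta I\right),\qquad U:=qI+\Theta,\qquad Y:=GU=qI-\Theta.
\end{align*}
The columns of $U$ belong to $\cM$, so by Lemma \ref{lem:nec} the rows $(k_{j1},k_{j2}):=f_jU$ have entries in $R_{\Gamma'}$. Since $q^\dagger=q$ and $\Theta^\dagger=-\Theta$, the left-hand side of \eqref{eq:wronski} equals $2q\Theta'-2q'\Theta$. Its upper left entry gives
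\begin{align}\label{eq:mod1}
\sum_j\tau_jk_{j1}^\dagger k_{j1}\equiv-2h\eta(\mu+\tfrac12)\,\delta'\alpha_{11}^2\pmod\delta.
\end{align}
For $w:=(\alpha_{22}^2,-\alpha_{21}^2)^\top$ we have $Xw=(\det X,0)^\top$. Hence $Uw$ and $Yw$ are divisible by $\delta$, so $Uw/\delta\in\cM$ and $\delta$ divides $f_jUw$. This fact and its image under $\dagger$ read
\begin{align}\label{eq:mod2}
k_{j1}\alpha_{22}^2\equiv k_{j2}\alpha_{21}^2,\qquad k_{j1}^\dagger\alpha_{22}^2\equiv k_{j2}^\dagger\alpha_{12}^2\pmod\delta.
\end{align}

\emph{Step 4: the contradiction.} We apply \eqref{eq:lift} near a point of $\CC^4$ at which
\begin{align*}
z_1=\tfrac12(3+\sqrt5),\qquad z_2=\tfrac12(3-\sqrt5),\qquad z_3=\zeta=\ii.
\end{align*}
The four functions $\alpha_{ij}$ vanish there and have independent differentials, so they are local holomorphic coordinates. Moreover $h\eta(\mu+\frac12)\neq0$ at this point. The function
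\begin{align*}
\delta'=\alpha_{22}'\alpha_{11}+\alpha_{11}'\alpha_{22}-\alpha_{21}'\alpha_{12}-\alpha_{12}'\alpha_{21}
\end{align*}
has a nonzero linear part in these coordinates, because $\alpha_{11}'+\alpha_{22}'=2\omega_4\eta\neq0$.

Now substitute $\alpha_{ij}=a_ib_j$ with new variables $a_1,a_2,b_1,b_2$. Then $\delta$ becomes zero, and \eqref{eq:mod1} and \eqref{eq:mod2} become identities between power series in which every monomial has the same degree in $(a_1,a_2)$ as in $(b_1,b_2)$. By \eqref{eq:mod2}, $k_{j1}b_2^2=k_{j2}b_1^2$ and $k_{j1}^\dagger a_2^2=k_{j2}^\dagger a_1^2$. So $b_1^2$ divides $k_{j1}$ and $a_1^2$ divides $k_{j1}^\dagger$, and both series have order at least four. The left-hand side of \eqref{eq:mod1} therefore has order at least eight, while the right-hand side has order exactly six.

Hence $G$ has no passive realization. By the first part of Theorem \ref{thm:range}, the rank of the network is exactly four.
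\end{proof}

\section{Perspectives}\label{sec:persp}
The construction of Sections \ref{sec:sos} and \ref{sec:lossless} is explicit, but Lemma \ref{lem:sos} produces many lines. It would be useful to bound the least number of lines and their least total length, and to characterize the transfer functions which have an exponentially stable conservative realization. Two boundary cases are not settled here: exponentially stable networks with $\|G\|_\infty=1$ which are not lossless, and lossless networks which are only asymptotically stable. Our negative results concern finite networks of the form \eqref{eq:Sigma}. They do not exclude port-Hamiltonian realizations in which components with different speeds are coupled inside the domain.

\end{document}
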